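# Sharp Minimax Rates for Noisy Active Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work sharpens the distribution-free bounds of Hanneke and Yang (2015) on the label complexity of active learning. Under Tsybakov noise with exponent $\alpha$, we find the exact order in the excess error $\varepsilon$ for every VC class. It is $\varepsilon^{2\alpha-2}$ if $\alpha<1/2$ or the star number is finite. Otherwise it is $\varepsilon^{-1}\log(1/\varepsilon)$ for $\alpha=1/2$ and $\varepsilon^{-1}$ for $\alpha>1/2$. For $\alpha\le 1/2$, and for infinite star number, our upper bound is optimal in all the other parameters as well, up to a factor depending only on $\alpha$. We also prove the bound that Hanneke and Yang conjectured under the Bernstein class condition, and we show that their bound for benign noise holds under agnostic noise. The main tools are a decomposition that trades the star number against the VC dimension, and a sequential test that handles all noise levels at once.

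**Keywords:** Active Learning, Label Complexity, Tsybakov Noise, Agnostic Learning, Star Number, Minimax Analysis

## 1. Introduction

Unlabeled examples are often cheap to collect, while their labels are expensive. An active learner exploits this by inspecting a pool of unlabeled examples and choosing, one at a time, which labels to obtain. The basic theoretical question is how many labels the best such learner needs in the worst case. This article studies that question for general hypothesis classes and noisy labels.

### 1.1 The Prior Literature on Minimax Label Complexity

The general theory began with the noise-free case (Cohn, Atlas, and Ladner, 1994; Dasgupta, 2005). It was extended to noisy labels by disagreement-based methods (Balcan, Beygelzimer, and Langford, 2006; Hanneke, 2011). Hanneke and Yang (2015) then gave nearly matching minimax bounds in terms of the VC dimension $d$ and the star number $\mathfrak s$.

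Their main result concerns Tsybakov noise with parameters $(a,\alpha)$. For $\alpha\le1/2$, it places the label complexity between constant multiples of $a^2\varepsilon^{2\alpha-2}(d+\log\frac1\delta)$ and
$$a^2\varepsilon^{2\alpha-2}\Big(d\log\frac1\varepsilon+\log\frac1\delta\Big)\log\frac d{\varepsilon\delta}\,\log^2\frac1\varepsilon .$$
They note that one logarithm can be saved when $\alpha$ is bounded away from $1/2$. For $\alpha>1/2$, the upper bound is multiplied by $\min\{\mathfrak s/d,\,1/(a^{1/\alpha}\varepsilon)\}^{2\alpha-1}$.

Their method requires the Bayes classifier to belong to the hypothesis class. For the Bernstein class condition and for agnostic noise, where this can fail, their bounds contain the product $\mathfrak sd$. They conjectured that $\mathfrak s$ suffices in the first model. They also asked whether the second model admits the bound $\tilde O(d\nu^2/\varepsilon^2+\min\{\mathfrak s,d/\varepsilon\})$ that they had proved for benign noise, where $\nu$ is the best error rate in the class.

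Hanneke (2025) obtained the optimal leading term for agnostic noise, with the bound
$$O\Big(\frac{\nu^2}{\varepsilon^2}\Big(d+\log\frac1\delta\Big)\Big)+\tilde O\Big(\min\Big\{\mathfrak sd,\frac d\varepsilon\Big\}\Big).$$
The product $\mathfrak sd$ remains in the second term. Zhang and Zhou (2025) obtained $\tilde O(\mathfrak s)$ when $\nu$ is at most a small multiple of $\varepsilon/d$. For *passive* learning under Tsybakov noise, the logarithmic gap was recently closed by Hanneke, Wang, and Xu (2026).

### 1.2 Our Contributions

- Under Tsybakov noise with $\alpha<1/2$, we determine the label complexity of every VC class up to a factor depending only on $\alpha$.
- At $\alpha=1/2$, we show that a logarithm of the star number is necessary, and we prove an upper bound that is optimal in terms of $d$ and $\mathfrak s$.
- For $\alpha>1/2$, we remove all logarithmic losses when $\mathfrak s=\infty$. For finite $\mathfrak s$, we lose at most a factor $\log^{2\alpha-1}(e\mathfrak s/d)$.
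- We prove the conjectured bound for the Bernstein class condition, and show that it is sometimes tight up to logarithmic factors.
- For agnostic noise, we replace $\mathfrak sd$ by $\mathfrak s$ and keep the optimal leading term.

### 1.3 Outline

Sections 2 and 3 give the setting and the noise models. Section 4 states the decomposition theorem, and Section 5 states the label complexity bounds. Section 6 compares them with passive learning, and Section 7 records the origins of the techniques. The proofs are in the appendices.

## 2. Definitions

Let $\mathcal X$ be a measurable space. Let $\mathbb C$ be a class of at least three classifiers $\mathcal X\to\{-1,+1\}$, with VC dimension $d<\infty$. We make the usual measurability assumptions. For a random pair $(X,Y)$, let $P$ be the law of $X$, and put
$$\mu(x)=\mathbb E[Y\mid X=x],\qquad f^\star=\operatorname{sign}\mu,\qquad \operatorname{er}(h)=\mathbb P(h(X)\ne Y),\qquad \omega(S)=\int_S|\mu|\,dP.$$
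For any classifiers $g$ and $h$,
$$\operatorname{er}(g)-\operatorname{er}(h)=\int_{\{g\ne h\}}h\mu\,dP,\qquad \operatorname{er}(g)-\operatorname{er}(f^\star)=\omega(g\ne f^\star).$$
The *excess error* of $g$ is $\operatorname{er}(g)-\inf_{h\in\mathbb C}\operatorname{er}(h)$.

We use the protocol of Hanneke and Yang (2015). There is an infinite i.i.d. sequence $(X_i,Y_i)$. The learner sees all of the $X_i$, requests labels $Y_i$ sequentially, and returns a classifier, which need not belong to $\mathbb C$.

**Definition 1.** For a set $\mathbb D$ of distributions, $\Lambda_{\mathbb D}(\varepsilon,\delta)$ is the least $n$ such that some learner requesting at most $n$ labels has excess error at most $\varepsilon$ with probability at least $1-\delta$, under every distribution in $\mathbb D$.

We write $\operatorname{Log}x=\max\{1,\ln x\}$, $x\wedge y=\min\{x,y\}$, $x\vee y=\max\{x,y\}$, and $\ell=\operatorname{Log}(1/\delta)$. The symbol $\lesssim$ hides a universal constant, and $\lesssim_\alpha$ hides a constant depending only on $\alpha$.

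## 3. Noise Models

We consider three models, parametrized as in Hanneke and Yang (2015). Throughout, $a\ge1$.

- **Tsybakov noise** (Tsybakov, 2004). For $\alpha\in(0,1)$, the model $\mathrm{TN}(a,\alpha)$ requires $f^\star\in\mathbb C$ and $P(|\mu|\le t)\le c\,t^{\alpha/(1-\alpha)}$ for all $t>0$. Here $c=(1-\alpha)\alpha^{\alpha/(1-\alpha)}a^{1/(1-\alpha)}$.
- **Bernstein class condition.** For $\alpha\in[0,1]$, the model $\mathrm{BC}(a,\alpha)$ requires some $h^*\in\mathbb C$ with $P(h\ne h^*)\le a(\operatorname{er}(h)-\operatorname{er}(h^*))^\alpha$ for all $h\in\mathbb C$.
- **Agnostic noise.** The model $\mathrm{AG}(\nu)$ requires $\inf_{h\in\mathbb C}\operatorname{er}(h)\le\nu$. *Benign noise* is the special case in which also $f^\star\in\mathbb C$.

Under Tsybakov noise, $\omega(S)\ge t(P(S)-ct^{\alpha/(1-\alpha)})$ for all $t>0$. Optimizing over $t$ gives the familiar inequality
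$$P(S)\le a\,\omega(S)^\alpha\quad\text{for every measurable }S. \tag{1}$$

## 4. A Combinatorial Decomposition

**Definition 2.** For a family $\mathcal A$ of sets, let $\mathfrak s(\mathcal A)$ be the supremum of the sizes of finite sets $S$ such that every singleton of $S$ has the form $A\cap S$ with $A\in\mathcal A$. The *star number* of $\mathbb C$ is
$$\mathfrak s=\sup_{h\in\mathbb C}\ \mathfrak s\big(\{\{g\ne h\}:g\in\mathbb C\}\big).$$
A set $R$ is *$k$-covered* by $\mathcal A$ if $Q(R)\le k\sup_{A\in\mathcal A}Q(A)$ for every finite measure $Q$.

We always have $1\le d\le\mathfrak s$. Two elementary facts about finite families will be used repeatedly.

First, $\bigcup\mathcal A$ is a union of at most $\mathfrak s(\mathcal A)$ members, because each member of a minimal subcover has a point that lies in no other member of that subcover. In particular, $\bigcup\mathcal A$ is $\mathfrak s(\mathcal A)$-covered.

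Second, the family of all unions of members of $\mathcal A$ has VC dimension at most $\mathfrak s(\mathcal A)$. Indeed, if a union meets $S$ in exactly one point, then one of its members meets $S$ in exactly that point.

The first fact says that deleting an $\mathfrak s(\mathcal A)$-covered set reduces the VC dimension to zero. The next theorem gives the whole tradeoff.

**Theorem 3.** *Let $\mathcal A$ be a nonempty family of subsets of a finite set, and let $s,k\ge1$ be integers with $\mathfrak s(\mathcal A)\le s$. There is a $k$-covered set $R\subseteq\bigcup\mathcal A$ such that the restriction of $\mathcal A$ to the complement of $R$ has VC dimension less than $512s/k$.*

**Remark.** The set $R$ depends only on $\mathcal A$ and $k$. It can therefore be constructed by the learner and then measured with $\omega$, which the learner does not know.

**Example.** For $d\le s$, let $\mathbb C_{d,s}$ consist of the classifiers on $\{1,\dots,s\}$ with at most $d$ positive points. It has VC dimension $d$ and star number $s$. A set that is $k$-covered by its positive sets has at most $kd$ points. If $d=\lfloor s/(2k)\rfloor$, deleting such a set leaves the VC dimension unchanged. Thus the order $s/k$ in Theorem 3 cannot be improved.

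## 5. Main Results

For Tsybakov noise, define
$$N=\frac1{a^{1/\alpha}\varepsilon},\qquad H(x)=1+\int_1^xt^{2\alpha-2}\,dt\quad(x\ge1).$$
Up to factors depending on $\alpha$, the value $H(x)$ is $1$ for $\alpha<1/2$, $\operatorname{Log}x$ for $\alpha=1/2$, and $x^{2\alpha-1}$ for $\alpha>1/2$.

**Theorem 4.** *Let $a\ge4$, $\alpha\in(0,1)$, $0<\varepsilon<1/(24a^{1/\alpha})$ and $0<\delta\le1/24$. Put $\bar{\mathfrak s}=\mathfrak s$ if $\alpha\le1/2$, and $\bar{\mathfrak s}=\mathfrak s\operatorname{Log}(\mathfrak s/d)$ if $\alpha>1/2$. Then*
$$d+\ell\,H(\mathfrak s\wedge N)\ \lesssim_\alpha\ \frac{\Lambda_{\mathrm{TN}(a,\alpha)}(\varepsilon,\delta)}{a^2\varepsilon^{2\alpha-2}}\ \lesssim_\alpha\ d\,H\Big(\frac{\bar{\mathfrak s}}d\wedge N\Big)+\ell\,H(\bar{\mathfrak s}\wedge N).$$
*For $\mathbb C=\mathbb C_{d,\mathfrak s}$, the term $d$ in the lower bound can be replaced by $d\,H(\frac{\mathfrak s}d\wedge N)$.*

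Here $\mathbb C_{d,\infty}$ denotes the corresponding class on $\mathbb N$. For the other two models, define
$$\Psi(r)=\Big(\mathfrak s\wedge\frac dr\Big)\operatorname{Log}^4\frac1\varepsilon+\Big(\mathfrak s\wedge\frac1r\Big)\ell .$$

**Theorem 5.** *For $a\ge1$, $\alpha\in[0,1]$ and $\varepsilon,\delta\in(0,1)$,*
$$\Lambda_{\mathrm{BC}(a,\alpha)}(\varepsilon,\delta)\lesssim a^2\varepsilon^{2\alpha-2}\,\Psi(a\varepsilon^\alpha)\operatorname{Log}\frac1\varepsilon .$$
*For $\mathbb C=\mathbb C_{d,\mathfrak s}$ with $\mathfrak s>d$, and parameters as in Theorem 4,*
$$\Lambda_{\mathrm{BC}(a,\alpha)}(\varepsilon,\delta)\gtrsim a^2\varepsilon^{2\alpha-2}\Big(\mathfrak s\wedge\frac d{a\varepsilon^\alpha}\Big).$$

**Theorem 6.** *For $\nu\in[0,1]$ and $\varepsilon,\delta\in(0,1)$,*
$$\Lambda_{\mathrm{AG}(\nu)}(\varepsilon,\delta)\lesssim\frac{\nu^2}{\varepsilon^2}(d+\ell)+\Psi(\varepsilon)\operatorname{Log}\frac1\varepsilon .$$

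**The rates under Tsybakov noise.** For $\alpha<1/2$, every VC class has label complexity of order $a^2\varepsilon^{2\alpha-2}(d+\ell)$. For any fixed $\mathbb C,a,\alpha,\delta$, Theorem 4 gives the following exact orders as $\varepsilon\to0$.

| | $\alpha<1/2$ | $\alpha=1/2$ | $\alpha>1/2$ |
|---|---|---|---|
| $\mathfrak s<\infty$ | $\varepsilon^{2\alpha-2}$ | $\varepsilon^{-1}$ | $\varepsilon^{2\alpha-2}$ |
| $\mathfrak s=\infty$ | $\varepsilon^{2\alpha-2}$ | $\varepsilon^{-1}\log(1/\varepsilon)$ | $\varepsilon^{-1}$ |

At $\alpha=1/2$, the earlier upper and lower bounds are both improved. In particular, intervals are strictly harder than thresholds at this exponent.

**The Bernstein and agnostic models.** Theorem 5 proves the conjecture in Section 5 of Hanneke and Yang (2015). Theorem 6 answers their question on agnostic noise affirmatively. Its first term matches their lower bound for every class. Its second term matches, up to logarithmic factors, their lower bound $\mathfrak s\wedge(d/\varepsilon)$ for $\mathbb C_{d,\mathfrak s}$, which holds for $d\ge3$, $\mathfrak s\ge4d$ and small $\varepsilon,\delta$. The gain over Hanneke (2025) is as large as a factor $d$, up to logarithms.

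**What remains open.** For $\alpha>1/2$, the upper bound of Theorem 4 can exceed the lower bound for $\mathbb C_{d,\mathfrak s}$ by a factor $\operatorname{Log}^{2\alpha-1}(\mathfrak s/d)$. This factor disappears when $\mathfrak s\ge dN$ or $\mathfrak s\lesssim d$. We do not know whether it is needed in between.

**Scope.** The constants in Theorem 4 depend on $\alpha$, whereas those of Hanneke and Yang are universal. As in their work, the learners know the noise parameters, and only label requests are counted.

### 5.1 The Strategy behind Theorems 4, 5, and 6

Suppose the disagreement sets of the surviving classifiers have probability at most $r$. Applying Theorem 3 with $k=1,2,4,\dots$ divides their union into layers. The layer for $k$ has probability $O(kr)$ and VC dimension $O(\mathfrak s/k)$. The cost of estimating error rates on a layer is governed by the product of these two numbers, so the factor $d$ disappears. This is the new ingredient in Theorems 5 and 6.

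Under Tsybakov noise, (1) makes the layers smaller. For $\alpha<1/2$, their costs decrease geometrically and no logarithm is lost. For $\alpha\ge1/2$, we stop this procedure early and switch to correcting a single classifier $h$.

At a sampled point $x$, we run a random walk that moves up whenever a label contradicts $h(x)$. If $h(x)$ is correct, the walk dies after about $1/|\mu(x)|$ steps on average. If $h(x)$ is wrong, it reaches a high barrier with probability about $|\mu(x)|$. The successful walks therefore sample the mistakes of $h$ in proportion to their contribution to the excess error. About $d+\ell$ such samples locate a small region containing most of the excess error, and we learn again on that region.

## 6. Comparison to Passive Learning

For fixed $a$ and $\alpha$, the passive sample complexity under Tsybakov noise has order $\varepsilon^{\alpha-2}(d+\ell)$ (Hanneke, Wang, and Xu, 2026). Together with Theorem 4, this gives the exact order of the advantage of active learning for every fixed VC class and fixed $\delta$. The ratio of the two complexities has order $\varepsilon^{-\alpha}$ if $\alpha<1/2$ or $\mathfrak s<\infty$. If $\mathfrak s=\infty$, it has order $\varepsilon^{-1/2}/\log(1/\varepsilon)$ for $\alpha=1/2$, and order $\varepsilon^{\alpha-1}$ for $\alpha>1/2$.

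## 7. Connections to the Prior Literature

**Sparsification.** The quantity $\mathfrak s(\mathcal A)$ is called *non-redundancy* in the literature on codes and constraint satisfaction. Its relation to the VC dimension of unions is known there (Bessiere, Carbonnel, and Katsirelos, 2020). Brakensiek and Guruswami (2025) construct sparsifiers of size nearly linear in the non-redundancy; see also Lovett, Meka, and Wang (2026). Their decomposition combines the minimax theorem with the entropy method of Gilmer (2022) for unions of independent sets.

Theorem 3 is a counterpart of that decomposition, and it borrows both the minimax step and the use of independent unions. It controls shattered sets in place of the number of codewords. This avoids the entropy inequality and all logarithmic losses.

**Isolating noisy regions.** The greedy removal of large disagreement sets is the principle behind Hanneke (2025) and Hanneke, Wang, and Xu (2026). Our bound for $\alpha<1/2$ rests mainly on a multiscale use of that principle. The outer loop in the proof of Theorem 6 is a version of Hanneke's algorithm; our contribution there is the sampling outside the isolated region.

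**Other ingredients.** Repeated queries were used by Kääriäinen (2006), and their simulation by cells of a partition is due to Hanneke and Yang (2015). Our random walk is a sequential test in the sense of Wald (1945). Chandrasekaran and Karp (2014) analyze a related walk when searching for a biased coin. Square-root query weights appear in Huang et al. (2015), and learning again on a disagreement region to save a logarithm appears in Simon (2015). Our lower bounds extend the constructions of Raginsky and Rakhlin (2011) and Hanneke and Yang (2015) by giving the points of a star different noise levels.

## 8. Conclusions

The dependence on $\varepsilon$ of the minimax label complexity under Tsybakov noise is now known exactly for every VC class. In the Bernstein and agnostic models, the product $\mathfrak sd$ is unnecessary. Besides the factor noted in Section 5, it remains to optimize the logarithms in Theorems 5 and 6, and to find how much unlabeled data these rates require.

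## Appendix A. Preliminary Lemmas

### A.1 Proof of Theorem 3

Let $m=\lceil512s/k\rceil$, and let $\mathcal T$ be the collection of $m$-element sets shattered by $\mathcal A$. It suffices to find a $k$-covered subset of $\bigcup\mathcal A$ that meets every $T\in\mathcal T$. We may assume $\mathcal T\ne\emptyset$. For a distribution $\pi$ on $\mathcal A$, write $\pi(x)=\mathbb P_{A\sim\pi}(x\in A)$.

Suppose some $\pi$ satisfies $\sum_{x\in T}\pi(x)\ge m/k$ for every $T\in\mathcal T$. Then $R=\{x:\pi(x)\ge1/k\}$ meets every $T$. It is $k$-covered, because $Q(R)\le k\int\pi\,dQ=k\,\mathbb E_{A\sim\pi}Q(A)$.

If there is no such $\pi$, the minimax theorem gives a distribution on $\mathcal T$ under which
$$\mathbb E|A\cap T|<m/k\quad\text{for every }A\in\mathcal A.$$
We show that this is impossible. Let $t=\lceil k/8\rceil$ and $n=tm$, so that $n\ge64s$. Independently for $i=1,\dots,t$, draw $T_i$ from this distribution and a uniform subset $B_i\subseteq T_i$. Choose $A_i\in\mathcal A$, as a function of $(T_i,B_i)$, with $A_i\cap T_i=B_i$.

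List the points of $T_1,\dots,T_t$ as a sequence of length $n$, keeping repetitions. Let $y\in\{0,1\}^n$ be the concatenation of the indicators of the $B_i$. Let $y'$ be the indicator of $\bigcup_iA_i$ along the sequence. These strings can differ at a position of $T_j$ only if that point belongs to some $A_i$ with $i\ne j$. By independence, their expected Hamming distance is at most
$$\sum_{i\ne j}\mathbb E|A_i\cap T_j|\le t(t-1)m/k\le n/8.$$
So their distance is at most $n/4$ with probability at least $1/2$.

Now condition on $T_1,\dots,T_t$. The string $y$ is uniform. Since unions have VC dimension at most $s$, Sauer's lemma leaves at most $(en/s)^s$ possibilities for $y'$. By Hoeffding's inequality, each of them is within distance $n/4$ of $y$ with probability at most $e^{-n/8}$. Hence $1/2\le(en/s)^se^{-n/8}$. For $n\ge64s$, the right side is at most $e^{-2s}$, a contradiction. ∎

### A.2 Reduction to Finite Problems

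In a *finite problem*, $\mathcal X$ is finite, $P$ is known and has full support, and $d,\mathfrak s$ are upper bounds on the VC dimension and star number. The learner may draw points from $P$ and request conditionally independent labels repeatedly at each drawn point. The numbers of draws and requests must be at most some $M$ that depends only on the numerical parameters. The three noise conditions take the following forms.

- (TN) Some $f^\star\in\mathbb C$ satisfies $f^\star\mu\ge0$, and (1) holds.
- (BC) For $u\ge\varepsilon$, any two members of $\mathbb C$ with excess error at most $u$ disagree with probability at most $4au^\alpha$.
- (AG) Some member of $\mathbb C$ has error rate at most $\nu+\varepsilon$.

**Lemma 7.** *In each model, an $(\varepsilon,\delta)$-learner for finite problems yields a $(2\varepsilon,2\delta)$-learner in the sense of Definition 1, with the same label budget.*

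**Proof.** Let $\tau=\varepsilon\wedge\frac{\delta}{2M^2}$. Take a sufficiently long initial segment of the unlabeled sequence. Let $\mathbb C'\subseteq\mathbb C$ contain one classifier for each labeling of the segment realized by $\mathbb C$. By uniform convergence, with probability at least $1-\delta/2$, every member of $\mathbb C$ is within $P$-distance $\tau$ of a member of $\mathbb C'$. Condition on such a segment.

Partition $\mathcal X$ into the finitely many cells generated by $\mathbb C'$. Split the remaining data into countably many infinite subsequences. One subsequence determines all cell probabilities almost surely, and we discard the null cells. A second supplies $M$ random cells. For $i,j\le M$, the $j$th label of the $i$th cell is the label of the first point in that cell in a subsequence reserved for $(i,j)$.

This simulates a finite problem on the cells, with class $\mathbb C'$. Its VC dimension and star number are no larger than those of $\mathbb C$, and classifiers that are constant on cells keep their error rates. The best error rate increases by at most $\tau$. This gives (AG). It also gives (BC), since a classifier with excess error at most $u$ relative to $\mathbb C'$ is within distance $a(2u)^\alpha$ of $h^*$. The claim follows in these two models.

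For Tsybakov noise, choose $f'\in\mathbb C'$ with $P(f'\ne f^\star)\le\tau$, and consider the labels $Y'=Yf^\star(X)f'(X)$. Their conditional mean is $f'|\mu|$. The finite problem with these labels has Bayes classifier $f'$, and $\omega$ is unchanged on unions of cells. It therefore satisfies (TN).

Each of the $M^2$ points that supply labels has marginal law $P$. So the runs with $Y$ and with $Y'$ coincide except with probability $M^2\tau\le\delta/2$. Finally, $\omega(\hat h\ne f^\star)\le\omega(\hat h\ne f')+\tau$ for any output $\hat h$. ∎

From here through Appendix B, we work in a finite problem.

### A.3 Importance-Weighted Sampling

We use two published inequalities. Let $\xi_1,\dots,\xi_M$ be i.i.d., let $\mathcal F$ be a finite class of functions, and put $Z=\max_{f\in\mathcal F}|\sum_i(f(\xi_i)-\mathbb Ef)|$.

- **Concentration** (Bousquet, 2002). Suppose $|f|\le b$ and $M\mathbb Ef^2\le\sigma^2$ for all $f\in\mathcal F$. Then for $z\ge1$, with probability at least $1-e^{-z}$, we have $Z\lesssim\mathbb EZ+\sigma\sqrt z+bz$.
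- **Expectation** (Chernozhukov, Chetverikov, and Kato, 2014, Corollary 5.1, with the covering bound of Haussler, 1995). Let $\mathcal F=\{F\mathbf 1_A:A\in\mathcal B\}$, where $|F|\le1$ and $\mathcal B$ has VC dimension at most $v$, with $v\ge1$. Suppose $M\mathbb Ef^2\le\sigma^2$ for all $f\in\mathcal F$, and $M\mathbb EF^2\le\kappa\sigma^2$. Then $\mathbb EZ\lesssim\sigma\sqrt{v\operatorname{Log}\kappa}+v\operatorname{Log}\kappa$.

To *sample with intensity* $\lambda:\mathcal X\to[0,\infty)$, draw $M\ge\max\lambda$ points from $P$ and keep each point $x$ with probability $\lambda(x)/M$. All our intensities are bounded in terms of the numerical parameters, as Lemma 7 requires. By a Chernoff bound, at most $2\int\lambda\,dP+z$ points are kept, with probability at least $1-e^{-z}$.

At each kept point $x_i$, run an experiment with outcome $W_i\in[-1,1]$. Let $W$ be the outcome at a point $X\sim P$, and define
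$$I(A)=\mathbb E[W\mathbf 1_A(X)],\qquad Q(A)=\mathbb E[W^2\mathbf 1_A(X)],\qquad \hat I(A)=\sum_{\text{kept }x_i\in A}\frac{W_i}{\lambda(x_i)}.$$

**Lemma 8.** *Let $\mathcal B$ be a family of subsets of $D$, and let the sets $L_j$ partition $D$. Suppose that on $L_j$ we have $\lambda\ge\lambda_j>0$ and $\mathcal B$ has VC dimension at most $v_j$, where $v_j\ge1$. Suppose also that $Q(L_j)\le p_j$ and $Q(A\cap L_j)\le r_j$ for all $A\in\mathcal B$. Put $v_j'=v_j\operatorname{Log}(p_j/r_j)$. For $z\ge1$, with probability at least $1-e^{-z}$,*
$$\max_{A\in\mathcal B}|\hat I(A)-I(A)|\lesssim\sum_j\Big(\sqrt{\frac{r_jv_j'}{\lambda_j}}+\frac{v_j'}{\lambda_j}\Big)+\sqrt{z\max_{A\in\mathcal B}\int_A\frac{dQ}\lambda}+\frac z{\min_D\lambda}.$$

**Proof.** The estimate $\hat I(A)$ is unbiased. Its $M$ summands are bounded by $1/\min_D\lambda$, and their second moments add up to $\int_A\lambda^{-1}dQ$. The concentration inequality accounts for the last two terms.

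To bound the expected maximum, split it over the sets $L_j$. On $L_j$, apply the expectation inequality with $F=\mathbf 1_{\text{kept}}\mathbf 1_{L_j}W\lambda_j/\lambda$, $\sigma^2=\lambda_jr_j$ and $\kappa=p_j/r_j$. Then divide by $\lambda_j$. ∎

We call the following special case *plain sampling*. Fix a classifier $h$, a set $S$ with $P(S)\le p$, and an accuracy $u\le p$. Use $W=h(X)Y$ and a constant intensity of order $p(d+z)/u^2$ on $S$. With probability at least $1-2e^{-z}$, this estimates $\int_{S\cap\{g\ne h\}}h\mu\,dP$ to within $u$ for all $g\in\mathbb C$, and it uses $\lesssim(p/u)^2(d+z)$ labels.

### A.4 Estimation by Layers

Let $\operatorname{Maj}(\mathcal A)$ consist of the pointwise majorities of three members of $\mathcal A$, with repetitions allowed. It contains $\mathcal A$, and each of its sets lies in the union of two members of $\mathcal A$. By Sauer's lemma, its VC dimension on any set is at most a constant times that of $\mathcal A$ on the same set.

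**Lemma 9.** *Let $\mathcal A$ be nonempty, with VC dimension at most $d$ and $\mathfrak s(\mathcal A)\le\mathfrak s$. Let $r,\theta\in(0,1]$, and suppose that for all $k\ge1$, every $k$-covered set has probability at most $rk^\theta$. Put*
$$D=\bigcup\mathcal A,\qquad \Phi=\max_\pi\int\sqrt{\pi(x)}\,dP(x),\qquad J=\lceil\log_2(\mathfrak s\wedge r^{-1/\theta})\rceil,$$
$$\beta_j=(j+1)2^{j(2\theta-1)}(d\wedge\mathfrak s2^{-j}),\qquad \Gamma=\Big(\sum_{j=0}^J\beta_j^{1/3}\Big)^3,$$
*where $\pi$ ranges over distributions on $\mathcal A$. Fix a classifier $h$, an accuracy $0<u\le r^{1/\theta}$, and $z\ge1$. With probability at least $1-2e^{-z}$, one can estimate $\int_Ah\mu\,dP$ to within $u$ for all $A\in\operatorname{Maj}(\mathcal A)$, using a number of labels*
$$\lesssim\frac{r^2\Gamma+z\Phi^2}{u^2}+\frac{zP(D)}u+z.$$

**Proof.** Assume $D\ne\emptyset$. Choose members of $\mathcal A$ greedily, each adding as much new probability as possible. Let $U_k$ be the union of the first $k$. The gains are nonincreasing, so
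$$P(A\setminus U_k)\le P(U_k)/k\le rk^{\theta-1}\qquad(A\in\mathcal A).$$
Let $R_k$ be the set from Theorem 3, or the empty set if $\mathfrak s=\infty$. Put $S_j=U_{2^j}\cup R_{2^j}$ for $j<J$, and $S_J=D$. Since $D$ is $\mathfrak s$-covered and $P(D)\le1$, we have $P(D)\le r2^{J\theta}$.

The layers $L_j=S_j\setminus\bigcup_{i<j}S_i$ partition $D$. For $j\ge1$, the layer $L_j$ avoids $S_{j-1}$. Therefore $\operatorname{Maj}(\mathcal A)$ satisfies the hypotheses of Lemma 8, for $W=h(X)Y$ and $Q=P$, with
$$p_j=4r2^{j\theta},\qquad r_j=4r2^{j(\theta-1)},\qquad v_j\lesssim d_j:=d\wedge\mathfrak s2^{-j}.$$
These bounds also hold for $j=0$, since $P(A)\le r$ for $A\in\mathcal A$. Moreover, $\operatorname{Log}(p_j/r_j)\le j+1$ and $r_j\ge r^{1/\theta}\ge u$.

Let $\pi$ attain $\Phi$. It is positive on $D$, because the square root has infinite derivative at zero. Differentiating in the direction of a point mass at $A$ gives
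$$\int_A\pi^{-1/2}dP\le\Phi\qquad(A\in\mathcal A).$$
Let $w_j=(\beta_j/\Gamma)^{1/3}$, so that $\sum_jw_j=1$. For a large constant $C$, use the intensity
$$\lambda(x)=C\Big(\frac{(j+1)r_jd_j}{w_j^2u^2}+\frac{z\Phi\sqrt{\pi(x)}}{u^2}+\frac zu\Big)\qquad(x\in L_j),$$
and intensity zero outside $D$. In Lemma 8, the $j$th summand is $O(w_ju/\sqrt C)$, and the last two terms are $O(u/\sqrt C)$. This gives accuracy $u$. Finally,
$$\sum_jp_j\frac{(j+1)r_jd_j}{w_j^2}=16r^2\sum_j\frac{\beta_j}{w_j^2}=16r^2\Gamma,$$
so integrating $\lambda$ gives the label bound. ∎

### A.5 A Sequential Test

Fix an integer $B\ge2$. Let $S_t$ be a random walk started at $1$, with i.i.d. steps in $\{-1,+1\}$ of mean $b$. Stop it at the first time $T$ at which it reaches $0$ or $B$, and let $q=\mathbb P(S_T=B)$.

**Lemma 10.**

1. *If $b\ge0$, then $b\le q\le2b+1/B$ and $\mathbb ET\le2B$.*
2. *If $b\le0$, then $q\le e^{1-|b|B}/B$ and $\mathbb ET\le2B\wedge|b|^{-1}$.*
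3. *For $\eta=1/(2B^2)$, we have $\mathbb Ee^{\eta T}\le1+2\eta\,\mathbb ET$.*

**Proof.** With $\rho=(1-b)/(1+b)$, the gambler's ruin formula gives $q=1/\sum_{i=0}^{B-1}\rho^i$, read as zero when $b=-1$. Wald's identity gives $b\,\mathbb ET=Bq-1$.

Suppose $b\le0$. Then $\rho\ge e^{2|b|}$, and the arithmetic–geometric mean inequality gives $q\le\rho^{-(B-1)/2}/B\le e^{1-|b|B}/B$. Wald's identity gives $\mathbb ET\le1/|b|$. The process $(B-S_t)^2-t$ is a submartingale until time $T$, so $\mathbb ET\le B^2-(B-1)^2\le2B$.

Suppose $b\ge0$. Then $q=1-\rho+q\rho^B$, where $b\le1-\rho\le2b$ and $0\le q\rho^B\le1/B$. For $b>0$, Wald's identity now gives $\mathbb ET\le2B$. The case $b=0$ was covered above.

For the last claim, let $\mathbb E_y$ refer to a walk started at $y\in\{0,\dots,B\}$. One of $S_t^2-t$ and $(B-S_t)^2-t$ is a submartingale until time $T$, so $\mathbb E_yT\le B^2$. Put $T_n=T\wedge n$ and $m_n=\max_y\mathbb E_ye^{\eta T_n}$. We have
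$$e^{\eta T_n}-1\le\eta\sum_{0\le t<T_n}e^{\eta(T_n-t)}.$$
The Markov property then gives $\mathbb E_ye^{\eta T_n}\le1+\eta m_n\mathbb E_yT$. Hence $m_n\le1+m_n/2$, so $m_n\le2$. Let $n\to\infty$. ∎

### A.6 Consequences of the Tsybakov Condition

For $x,y\ge1$, the inequality $x^{2\alpha-1}\le H(x)$ gives
$$H(xy)=H(x)+x^{2\alpha-1}(H(y)-1)\le H(x)H(y). \tag{2}$$
Applying (1) to the set $\{|\mu|\le t\}$ gives
$$P(|\mu|\le t)\le(at^\alpha)^{1/(1-\alpha)}. \tag{3}$$

**Lemma 11.** *Assume (1) and $N\ge1$. If $u\ge\varepsilon$, $k\in[1,\infty]$ and $\omega(R)\le ku$, then*
$$\int_R\big(au^{\alpha-1}\wedge|\mu|^{-1}\big)\,dP\le a^2u^{2\alpha-1}H(k\wedge N).$$

**Proof.** Since $a(Nu)^\alpha\ge1$, inequality (1) gives $P(R)\le a((k\wedge N)u)^\alpha$. By (3), the $p$-quantile of $|\mu|$ is at least $(p^{1-\alpha}/a)^{1/\alpha}$. By rearrangement, the integral is at most
$$\int_0^{a((k\wedge N)u)^\alpha}\big(au^{\alpha-1}\wedge a^{1/\alpha}p^{1-1/\alpha}\big)\,dp.$$
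The range $p\le au^\alpha$ contributes at most $a^2u^{2\alpha-1}$. After the substitution $p=a(tu)^\alpha$, the rest contributes at most $\alpha a^2u^{2\alpha-1}\int_1^{k\wedge N}t^{2\alpha-2}dt$. ∎

## Appendix B. Proofs of the Upper Bounds in Section 5

Rescaling $\varepsilon$ and $\delta$ by constants changes the stated bounds only by constants. By Lemma 7, it therefore suffices to treat finite problems. In B.1 and B.2, we also assume that $\varepsilon$ is a power of $1/2$.

Each algorithm runs in rounds with fresh samples. A round that is followed by $i$ further scheduled rounds uses $z=\ell+3+i$. Each round relies on at most four events, each of conditional failure probability at most $e^{-z}$. So all these events hold with probability at least $1-\delta$. We bound the error and the number of labels on this event. The budget is enforced by stopping if that number would be exceeded.

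### B.1 Tsybakov Noise

Let $K\in[1,1/\varepsilon]$ be a power of two, to be chosen at the end. Starting from $u=1$, each round halves $u$. The first stage runs until $u=K\varepsilon$, and the second until $u=\varepsilon$.

**The first stage.** We maintain a set $V$, initially $\mathbb C$. It contains a best classifier in $\mathbb C$, here $f^\star$, and all its members have excess error at most $u$.

> **Algorithm 1 (one round of elimination)**
> 1. Choose $h\in V$, and let $\mathcal A=\{\{g\ne h\}:g\in V\}$.
> 2. Use Lemma 9 to estimate $\operatorname{er}(g)-\operatorname{er}(h)$ to within $u/8$ for all $g\in V$.
> 3. Keep the classifiers whose estimate is within $u/4$ of the smallest estimate.

Every best classifier survives, and all survivors have excess error at most $u/2$.

Each $A\in\mathcal A$ has $\omega(A)\le2u$. By (1), a $k$-covered set has probability at most $a(2ku)^\alpha$. So Lemma 9 applies with $\theta=\alpha$ and $r=1\wedge a(2u)^\alpha$. Note that $u\le r^{1/\alpha}$ and $r^{-1/\alpha}\le N$.

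Put $k_*=(\mathfrak s/d)\wedge N$. For $2^j\le2k_*$, we use $\beta_j\le d(j+1)2^{j(2\alpha-1)}$. Larger indices $j\le J$ occur only if $k_*=\mathfrak s/d$, and for them $\beta_j=\mathfrak s(j+1)2^{-j(2-2\alpha)}$. Summing the cube roots gives $\Gamma\lesssim_\alpha\Gamma_*$, where
$$\Gamma_*=\begin{cases}d,&\alpha<1/2,\\ d\operatorname{Log}^4k_*,&\alpha=1/2,\\ d\,k_*^{2\alpha-1}\operatorname{Log}k_*,&\alpha>1/2.\end{cases}$$

Next, let $\gamma=u^{1-\alpha}/a\le1$ and $G=\int_D(|\mu|\vee\gamma)^{-1}dP$. Then $P(D)\le G$. Since $\omega(D)\le2\mathfrak su$, Lemma 11 and (2) give $G\lesssim a^2u^{2\alpha-1}H(\mathfrak s\wedge N)$. For $\pi$ attaining $\Phi$, the Cauchy–Schwarz inequality gives
$$\Phi^2\le G\int\pi\,(|\mu|+\gamma)\,dP\le G\,(2u+\gamma r)\le4uG.$$
A round therefore costs $\lesssim_\alpha a^2u^{2\alpha-2}(\Gamma_*+zH(\mathfrak s\wedge N))$ labels. Since $\alpha<1$, summing over the rounds bounds the cost of the first stage by
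$$\lesssim_\alpha a^2\varepsilon^{2\alpha-2}\big(K^{2\alpha-2}\Gamma_*+\ell H(\mathfrak s\wedge N)\big). \tag{4}$$

**The layers for the second stage.** Fix the resulting set $V$ and some $h_0\in V$. Let $\mathcal A_0=\{\{g\ne h_0\}:g\in V\}$ and $D=\bigcup\mathcal A_0$. Each member of $\mathcal A_0$ has $\omega$-measure at most $2K\varepsilon$.

If $\mathfrak s=\infty$, use the single layer $L_0=D$. Otherwise, for $j\ge0$, apply Theorem 3 to $\mathcal A_0$ with $k=2^j\lceil\mathfrak s/d\rceil$ to get a set $R_j$, and let $L_j=R_j\setminus\bigcup_{i<j}R_i$. Every singleton of $D$ is shattered, so $R_j=D$ for large $j$. Thus the nonempty layers form a finite partition of $D$.

In both cases, $V$ has VC dimension at most $v_j=1024\,d\,2^{-j}$ on $L_j$, and $v_j\ge1$ when $L_j$ is nonempty. Also,
$$\omega(L_j)\le2^{j+2}\frac{\mathfrak s}dK\varepsilon,\qquad \omega(D)\le2\mathfrak sK\varepsilon. \tag{5}$$

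**The second stage.** We maintain a classifier $h$, initially $h_0$. It agrees with $h_0$ outside $D$ and has excess error at most $u$. Below, $C_1\ge2$ is a large constant depending on $\alpha$, and $C_2$ is a large universal constant.

> **Algorithm 2 (one round of correction)**
> 1. Sample with intensity $C_2(z+(j+1)^4v_j)/u$ on $L_j$, and zero outside $D$.
> 2. At each kept point $x$, run the walk of Lemma 10 with steps $-h(x)Y$ and barrier $B=\lceil C_1au^{\alpha-1}\rceil$. Let $W=1$ if it reaches $B$, and $W=0$ otherwise.
> 3. Let $\hat A$ maximize $\hat I$ over $\mathcal B=\{\{g\ne h\}:g\in V,\ P(g\ne h)\le au^\alpha\}$.
> 4. Use plain sampling on $\hat A$ with accuracy $u/8$. Let $\hat g\in V$ have the smallest estimated error on $\hat A$, and replace $h$ by $\hat g$ on $\hat A$.

*The error is halved.* Let $A^*=\{h\ne f^\star\}$, which belongs to $\mathcal B$ by (1). The walk has drift $|\mu|$ on $A^*$ and drift $-|\mu|$ elsewhere. Since $W\in\{0,1\}$, the measures $I$ and $Q$ coincide. By Lemma 10, $Q\ge\omega$ on subsets of $A^*$, and
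$$Q(A^*)\le2u+au^\alpha/B\le3u.$$
By Lemma 10 and (3),
$$Q(\mathcal X\setminus A^*)\le\frac eB\int e^{-B|\mu|}dP=\frac eB\int_0^\infty e^{-t}P(|\mu|\le t/B)\,dt\lesssim_\alpha\Big(\frac aB\Big)^{1/(1-\alpha)}.$$
For large $C_1$, this gives $Q(\mathcal X\setminus A^*)\le u/16$. In particular, $Q(\mathcal X)\le4u$.

Every set shattered by $\mathcal B$ is shattered by $V$. So Lemma 8 applies with the values $v_j$ above and $p_j=r_j=4u$. The logarithms in that lemma now equal one. For large $C_2$, it gives $|\hat I-Q|\le u/16$ on $\mathcal B$. Thus $Q(\hat A)\ge Q(A^*)-u/8$, and
$$\omega(A^*\setminus\hat A)\le Q(A^*\setminus\hat A)\le u/8+Q(\hat A\setminus A^*)\le3u/16.$$
Since $f^\star\in V$, Step 4 gives $\omega(\hat A\cap\{\hat g\ne f^\star\})\le u/4$. So the new classifier has excess error at most $u/2$. It is unchanged outside $D$, because $\hat A\subseteq D$.

*The number of labels.* Step 4 uses $\lesssim a^2u^{2\alpha-2}(d+z)$ labels. By Lemma 10, the expected number of labels in Step 2 is at most
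$$E=2B\,P(A^*)\max\lambda+\int_D\lambda\cdot\big(2B\wedge|\mu|^{-1}\big)\,dP.$$
The first term is $\lesssim_\alpha a^2u^{2\alpha-2}(d+z)$. By Lemma 11, (5) and (2), the second term is
$$\lesssim_\alpha a^2u^{2\alpha-2}\Big(zH(K\mathfrak s\wedge N)+dH\Big(\frac{K\mathfrak s}d\wedge N\Big)\sum_{j\ge0}(j+1)^42^{-j}H(2^{j+2})\Big).$$
The series converges because $2\alpha-1<1$.

The costs of the different draws are independent. By Lemma 10(3), their sum has exponential moment at most $e^{2\eta E}$ at $\eta=1/(2B^2)$. So the sum is at most $2E+2B^2z$, with probability at least $1-e^{-z}$. Since $B^2\lesssim_\alpha a^2u^{2\alpha-2}$, summing over the rounds bounds the cost of the second stage by
$$\lesssim_\alpha a^2\varepsilon^{2\alpha-2}\Big(dH\Big(\frac{K\mathfrak s}d\wedge N\Big)+\ell H(K\mathfrak s\wedge N)\Big). \tag{6}$$

**Proof of the upper bound in Theorem 4.** We choose $K$ as follows, rounding up to a power of two and capping at $1/\varepsilon$. When $K=1/\varepsilon$, the first stage is empty and only (6) is paid.

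- If $\alpha<1/2$, take $K=1$. Then (4) is the required bound.
- If $\alpha=1/2$, take $K=\operatorname{Log}^3k_*$. Then (4) has the required order. So does (6), because $H(Kx\wedge N)\le\ln K+H(x\wedge N)$ and $\ln K\lesssim H(k_*)$.
- If $\alpha>1/2$ and $\bar{\mathfrak s}/d\ge N$, take $K=1/\varepsilon$. Then (6) is at most a multiple of $a^2\varepsilon^{2\alpha-2}(d+\ell)H(N)$, as required.
- If $\alpha>1/2$ and $\bar{\mathfrak s}/d<N$, take $K=\operatorname{Log}(\mathfrak s/d)$. Then $K^{2\alpha-2}\Gamma_*\lesssim d(\bar{\mathfrak s}/d)^{2\alpha-1}$ and $K\mathfrak s\le2\bar{\mathfrak s}$, so both (4) and (6) have the required order. ∎

### B.2 The Bernstein Class Condition

We first specialize Lemma 9. If all members of $\mathcal A$ have probability at most $r\le1$, then the lemma applies with $\theta=1$. In this case,
$$\Gamma\le(J+1)^4\Big(\mathfrak s\wedge\frac{2d}r\Big),\qquad P(D)\le\mathfrak sr\wedge1,\qquad \Phi^2\le rP(D).$$
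The last inequality is Cauchy–Schwarz. Suppose $r\ge\varepsilon/2$ and $z\lesssim\ell+\operatorname{Log}(1/\varepsilon)$. Then any accuracy $u\le r$ costs a number of labels
$$\lesssim(r/u)^2\,\Psi(r). \tag{7}$$

**Proof of the upper bound in Theorem 5.** Run Algorithm 1 for $u=1,1/2,\dots,2\varepsilon$, and return any survivor. By (BC), we can take $r=1\wedge4au^\alpha$ in each round.

The function $r^2\Psi(r)$ is nondecreasing and $\Psi$ is nonincreasing. So by (7), a round costs $\lesssim a^2u^{2\alpha-2}\Psi(au^\alpha)$ labels. This expression is nonincreasing in $u$, and there are $\log_2(1/\varepsilon)$ rounds. ∎

### B.3 Agnostic Noise

**Proof of Theorem 6.** The outer loop follows Hanneke (2025). Let $h^*$ be a best classifier in $\mathbb C$, and write $\operatorname{er}_S(f)=\mathbb P(X\in S,\ f(X)\ne Y)$. We maintain $V\subseteq\mathbb C$, $\Delta\subseteq\mathcal X$ and $r\le1$ such that
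$$h^*\in V,\qquad P(\{f\ne g\}\setminus\Delta)\le r\ \text{ for all }f,g\in V,\qquad \operatorname{er}_\Delta(h^*)\ge P(\Delta)/4. \tag{8}$$
Initially $V=\mathbb C$, $\Delta=\emptyset$ and $r=1$. For $f,g,g'\in V$, consider the classifier equal to $f$ on $\Delta$ and to the majority of $f,g,g'$ elsewhere. Let $\mathcal G\supseteq V$ be the set of these classifiers.

> **Algorithm 3 (one agnostic round)**
> 1. Let $\zeta=r/48$, and choose $h\in V$. Compute estimates $\hat e(\phi)$ of $\operatorname{er}(\phi)-\operatorname{er}(h)$, accurate to $\zeta/2$ for all $\phi\in\mathcal G$. Let $\hat\phi$ minimize $\hat e$.
> 2. If $r\le\varepsilon$, or if $\hat e(f)\ge\hat e(\hat\phi)+\zeta$ for all $f\in V$, return $\hat\phi$.
> 3. Replace $V$ by $\{f\in V:\hat e(f)\le\hat e(\hat\phi)+2\zeta\}$.
> 4. While some $f,g\in V$ have $P(\{f\ne g\}\setminus\Delta)>3r/4$, add $\{f\ne g\}$ to $\Delta$.
> 5. Replace $r$ by $3r/4$.

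*Correctness.* If the algorithm returns in Step 2, then $h^*\in V$ implies $\operatorname{er}(\hat\phi)\le\operatorname{er}(h^*)+\varepsilon$. Otherwise, some $f_0\in V$ has $\hat e(f_0)<\hat e(\hat\phi)+\zeta$. Since $\hat e(h^*)\le\hat e(f_0)+\zeta$, the classifier $h^*$ survives Step 3. Every survivor has error rate within $3\zeta$ of the best in $\mathcal G$.

Let $f,g$ be survivors, and let $S=\{f\ne g\}\setminus\Delta$, with $\Delta$ as at the start of the round. The member of $\mathcal G$ built from $(f,g,h^*)$ equals $h^*$ on $S$ and $f$ elsewhere. Hence $\operatorname{er}_S(f)\le\operatorname{er}_S(h^*)+3\zeta$, and the same holds for $g$. Since $\operatorname{er}_S(f)+\operatorname{er}_S(g)=P(S)$, we get
$$\mathbb P(X\in S,\ h^*(X)=Y)\le P(S)/2+3\zeta\le9r/16.$$
Each new piece $S'$ added in Step 4 lies in such a set $S$ and has $P(S')>3r/4$. Therefore $\operatorname{er}_{S'}(h^*)\ge P(S')-9r/16\ge P(S')/4$. The pieces are disjoint, so (8) is preserved.

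*The number of labels.* We carry out Step 1 separately on $\Delta$ and on its complement, each with accuracy $\zeta/4$. By (8) and (AG), $P(\Delta)\le4(\nu+\varepsilon)$. Also $r>3\varepsilon/4$ in every round. So plain sampling on $\Delta$, with $p=4(\nu+\varepsilon)+r$, costs $\lesssim(\nu^2/r^2+1)(d+z)$ labels.

Outside $\Delta$, apply Lemma 9 to $\mathcal A=\{\{g\ne h\}\setminus\Delta:g\in V\}$. This family has VC dimension at most $d$, it has $\mathfrak s(\mathcal A)\le\mathfrak s$, and its members have probability at most $r$. For each $\phi\in\mathcal G$, the set $\{\phi\ne h\}\setminus\Delta$ belongs to $\operatorname{Maj}(\mathcal A)$. By (7), the cost is $\lesssim\Psi(\varepsilon)$.

There are $O(\operatorname{Log}(1/\varepsilon))$ rounds. The terms $\nu^2(d+z)/r^2$ sum to $O(\nu^2(d+\ell)/\varepsilon^2)$, and $d+z\lesssim\Psi(\varepsilon)$ in every round. ∎

## Appendix C. Proofs of the Lower Bounds in Section 5

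We return to the protocol of Section 2. Suppose there are distinct points $x_0$ and $x_{ij}$, for $1\le i\le m$ and $1\le j\le k$, and a classifier $h_0$ with the following property. For every $\sigma\in\{0,\dots,k\}^m$, some $h_\sigma\in\mathbb C$ differs from $h_0$, among these points, exactly on $\{x_{i\sigma_i}:\sigma_i\ne0\}$. Provided $mk<\mathfrak s$, such points exist with $m=1$ for every class, and with $m=d$ for $\mathbb C_{d,\mathfrak s}$.

Let $t_1,\dots,t_k\in(0,1/2]$ satisfy $\sum_j12\varepsilon/t_j\le1$. Give $x_{ij}$ probability $12\varepsilon/(mt_j)$, and put the remaining probability on $x_0$. Define a distribution $\mathcal D_\sigma$ by $\mu(x_{ij})=t_jh_\sigma(x_{ij})$ and $\mu(x_0)=h_0(x_0)$. Let $F=\sum_jt_j^{-2}$.

**Lemma 12.** *Let $\delta\le1/24$. A learner that is $(\varepsilon,\delta)$-correct under every $\mathcal D_\sigma$ has budget $n\gtrsim mF$. If $m=1$, then $n\gtrsim F\ell$.*

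**Proof.** Put $w_j=t_j^{-2}/F$. Choose the $\sigma_i$ independently, equal to $0$ with probability $1/2$ and to $j$ with probability $w_j/2$. Let $E_i$ be the event that the output differs from $h_\sigma$ at one of $x_{i1},\dots,x_{ik}$. Each $E_i$ that occurs contributes at least $12\varepsilon/m$ to the excess error. So $\frac1m\sum_i\mathbb P(E_i)\le1/12+\delta\le1/8$. If $m=1$, then also $\mathbb P(E_1)\le\delta$.

Let $\mathbb P_{ij}$ be the conditional law, given $\sigma_i=j$, of the other coordinates of $\sigma$ together with the learner's observations and output. Let $n_{ij}$ be the expected number of labels requested at $x_{ij}$ under $\mathbb P_{i0}$. Since $\mathbb P(\sigma_i=0)=1/2$, we have $\sum_{i,j}n_{ij}\le2n$. The chain rule for relative entropy gives
$$\mathrm{KL}(\mathbb P_{i0}\,\|\,\mathbb P_{ij})\le n_{ij}\,t_j\ln\frac{1+t_j}{1-t_j}\le3t_j^2n_{ij}.$$
By the inequality of Bretagnolle and Huber (1979), the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$. Applying this to the label predicted at $x_{ij}$ gives
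$$\mathbb P(E_i\mid\sigma_i=0)+\mathbb P(E_i\mid\sigma_i=j)\ge\tfrac12e^{-3t_j^2n_{ij}}.$$
Averaging and using Jensen's inequality,
$$\frac1m\sum_i\mathbb P(E_i)\ge\frac1{4m}\sum_{i,j}w_je^{-3t_j^2n_{ij}}\ge\frac14\exp\Big(-\frac{6n}{mF}\Big).$$
Both claims follow. ∎

**Proof of the lower bounds in Theorem 4.** For the stated range of parameters, Hanneke and Yang (2015, Theorem 5) give $\Lambda_{\mathrm{TN}(a,\alpha)}(\varepsilon,\delta)\gtrsim a^2\varepsilon^{2\alpha-2}(d+\ell)$ for every class.

Take $m=1$ for a general class, or $m=d$ for $\mathbb C_{d,\mathfrak s}$. If $\mathfrak s=m$, the term we need is already contained in that bound. Otherwise, with $c$ as in Section 3, set
$$k=\Big\lfloor\frac{\mathfrak s-1}m\Big\rfloor\wedge\Big\lfloor\frac N{12}\Big\rfloor,\qquad t_j=\Big(\frac{12j\varepsilon}{\alpha c}\Big)^{1-\alpha}.$$
Then $k\ge1$ and $24k\ge(\mathfrak s/m)\wedge N$. Using $\sum_{i\le j}i^{\alpha-1}\le j^\alpha/\alpha$, we obtain for $j\le k$
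$$\sum_{i\le j}\frac{12\varepsilon}{t_i}\le c\,t_j^{\alpha/(1-\alpha)}=(1-\alpha)^{1-\alpha}a(12j\varepsilon)^\alpha\le1. \tag{9}$$
Also $c^{1-\alpha}\ge a/2\ge2$, so (9) implies $t_k\le1/2$. The distributions $\mathcal D_\sigma$ are thus well defined. They satisfy the Tsybakov condition, by (9) for $t<1$ and by $c\ge1$ for $t\ge1$. Finally, by (2),
$$F=\Big(\frac{\alpha c}{12\varepsilon}\Big)^{2-2\alpha}\sum_{j\le k}j^{2\alpha-2}\gtrsim_\alpha a^2\varepsilon^{2\alpha-2}H\Big(\frac{\mathfrak s}m\wedge N\Big).$$
Lemma 12 now gives the term $\ell H(\mathfrak s\wedge N)$ for every class, and the term $dH(\frac{\mathfrak s}d\wedge N)$ for $\mathbb C_{d,\mathfrak s}$. ∎

**Proof of the lower bound in Theorem 5.** Take $m=d$, $h_0\equiv-1$, and all $t_j$ equal to $t=2(24\varepsilon)^{1-\alpha}/a\le1/2$. Let $p=12\varepsilon/t=a(24\varepsilon)^\alpha/4\le1/4$, and let $k=\lfloor(\mathfrak s-1)/d\rfloor\wedge\lfloor1/p\rfloor$.

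A classifier $g\in\mathbb C_{d,\mathfrak s}$ differs from $h_\sigma$ on at most $2d$ of the points $x_{ij}$. These have total probability $y\le2p$. Let $y'=P(x_0)$ if the two also differ at $x_0$, and $y'=0$ otherwise. The excess error of $g$ is $ty+y'$.

The inequality $y\le\frac a2(ty)^\alpha$ is an equality at $y=2p$, so it holds for all $y\le2p$. Also $y'\le(y')^\alpha$. Hence $y+y'\le a(ty+y')^\alpha$, which shows that $\mathcal D_\sigma\in\mathrm{BC}(a,\alpha)$. Lemma 12 gives
$$\Lambda_{\mathrm{BC}(a,\alpha)}(\varepsilon,\delta)\gtrsim\frac{dk}{t^2}\gtrsim a^2\varepsilon^{2\alpha-2}\Big(\mathfrak s\wedge\frac d{a\varepsilon^\alpha}\Big).\qquad∎$$
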